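\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\RMN}{R_{\mathrm{MN}}}

\begin{document}
\title{Fundamental Limits of Coded Caching:\\ The Exact Linear Tradeoff for $N\ge M\ge K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $K$ files, $K$ users and distinct requests, a linear scheme of Vijith Kumar, Rai and Jacob beats the scheme of Maddah-Ali and Niesen at cache sizes $K-2<M<K-1$. We show that this is almost the largest cache size at which a linear scheme can do so, however large the library is. For every $N\ge K$ and every $M\ge K$, the Maddah-Ali--Niesen rate is exactly optimal among schemes with linear placement and linear delivery, even if only distinct requests have to be served. The same holds for all $M$ when $N\ge K(K+1)/2$. We then let the caches be arbitrary functions of the files and keep only the delivery linear. The same rate is exactly optimal for all $M$ when $N\ge K+K^3/3$, and for $M\ge\sqrt{NK}$ when $N\ge 3K$. Both lower bounds come from running the given scheme on a library of polynomials. Nonlinear delivery is not covered.
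\end{abstract}

\section{Introduction}
In the $(N,K)$ cache network of Maddah-Ali and Niesen \cite{mn}, a server holds independent files $W_1,\dots,W_N$, each uniform on $\FF^F$ for a finite field $\FF$. Before any request is known, user $k$ stores a function $Z_k$ of the library, of size at most $MF$ symbols. User $k$ then asks for the file $W_{d_k}$, and the server answers the demand $\mathbf d=(d_1,\dots,d_K)$ with a broadcast $X_{\mathbf d}$ of at most $RF$ symbols. Each user must recover its file from $Z_k$ and $X_{\mathbf d}$ without error. The \emph{delivery is linear} if every $X_{\mathbf d}$ is a linear function of the library. The \emph{scheme is linear} if every $Z_k$ is linear as well. The field and the file size are unrestricted, and a cached symbol may combine any number of files.

Throughout, $N\ge K\ge2$, and a scheme is only required to serve the demands in which the $K$ requests are distinct. The scheme of \cite{mn} is linear, has uncoded placement and serves every demand. Its rate $\RMN(M)$ is the piecewise linear function with corner points
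\begin{equation}\label{corner}
\Big(\frac{Nu}{K},\ \frac{K-u}{u+1}\Big),\qquad u=0,1,\dots,K .
\end{equation}
Hence a lower bound that meets $\RMN$ for distinct requests also settles the worst case over all demands.

\begin{table*}[t]
\centering
\begin{tabular}{|l|l|l|l|l|}
\hline
Work & Placement & Delivery & Demands & Range in which the exact tradeoff is obtained\\ \hline
Wan et al. \cite{wan}, Yu et al. \cite{yu1} & Uncoded & Arbitrary & All & All $M$\\ \hline
Yu et al. \cite{yu2} & Arbitrary & Arbitrary & All & $M\le N/K$ if $N\ge K(K+1)/2$; $M$ above roughly $N/2$\\ \hline
Vijith Kumar et al. \cite{vrj} & Arbitrary & Arbitrary & Distinct & $N=K$ and $K-1-1/K\le M\le K-1$\\ \hline
Cao and Xu \cite{caoxu} & Linear & Linear & All & $N=K=3$, all $M$\\ \hline
This paper, Theorem \ref{exact} & Linear & Linear & Distinct or all & $M\ge K$; all $M$ if $N\ge K(K+1)/2$\\ \hline
This paper, Theorem \ref{exact2} & Arbitrary & Linear & Distinct or all & $M\ge\sqrt{NK}$ if $N\ge3K$; all $M$ if $N\ge K+K^3/3$\\ \hline
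\end{tabular}
\caption{Exact results for $N\ge K$.}
\label{prev}
\end{table*}

The rate $\RMN$ is optimal under uncoded placement \cite{wan,yu1}. For arbitrary schemes and all demands, Yu et al.\ \cite{yu2} showed that it is within a factor of $2.00884$ of the optimum. They also proved that it is exact on the first segment when $N\ge K(K+1)/2$, and on roughly the upper half of the memory range. This determines the tradeoff for $K\le5$ as $N\to\infty$. Their argument for the upper half relies on many users asking for the same file. Coded placement improves on uncoded placement for small caches when $N\le K$ \cite{cfl,gv,tc}, and its limits under linear coding have been studied for three users \cite{caoxu,matun}.

Vijith Kumar, Rai and Jacob \cite{vrj} found that coded placement can also help when the caches are large. For $N=K$ and distinct requests, their linear scheme attains $(K-1-1/K,\,1/(K-1))$, which lies below $\RMN$, and they gave a matching bound. They asked for the tradeoff of the general $(N,K)$ network. Later work \cite{vrj2,shao} treats the case $N\le K$ in which every file is requested. TABLE \ref{prev} lists the exact results closest to ours.

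We determine, to within one file, how far this large cache gain can extend among linear schemes. It disappears once a cache can hold $K$ files, whatever the value of $N$. The condition $M\ge K$ does not grow with the library, so for $N\gg K$ it covers almost the whole memory range. The bound behind this result reduces to that of \cite{vrj} when $N=K$. We also show that for larger libraries no placement at all, linear or not, improves on $\RMN$ when the delivery is linear.

Our method replaces the library by a polynomial and lets each user see its value at a different point. For polynomials of degree zero this is the acyclic bound of \cite{wan}, in the form given in \cite[Lemma 2]{yu2}. Attaching Vandermonde vectors to subspaces in order to prove a converse is due to Tian \cite{tianregen}, who used it for linear regenerating codes. Our identity (\ref{evk}) is the dual form of his reduction of tensor order, and our Lemma \ref{zeros} plays the role of his deletion inequality. Tuninetti \cite{hotplug} uses evaluation at user dependent points to construct caching schemes. The new ingredients here are the treatment of caches that mix files, and the extension of the method to nonlinear caches.

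Section II explains the idea with three users. Section III develops the polynomial library, and section IV derives the bound for linear schemes. Section V treats arbitrary placement, and section VI concludes.

\section{The $(4,3)$ Cache Network}
This section is an illustration and is not used later. Consider a linear scheme for three users, and assume for simplicity that the three caches together determine the library. Sizes are measured in files. Let $a$ be the average of $H(W_n|Z_k)$ over users and files.

Take two independent libraries $W$ and $W'$, three distinct scalars $x_1,x_2,x_3$, and put $f(x)=W+xW'$. Give user $k$ the cache that the library $f(x_k)$ would produce. The broadcasts for $W$ and $W'$ have total size $2R$, and by linearity they determine the broadcast for every $f(x_k)$. Each user therefore recovers its file of $f(x_k)$, and
\[
2R\ge h_1+h_2+h_3 .
\]
Here $h_i$ is the uncertainty of the $i$th user about its file, given its own cache and the caches and recovered files of the earlier users. We average over demands and over the order of the users.

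Any two values of $f$ are independent, so $h_1=h_2=a$. To bound $h_3$, reveal the two files requested earlier, in both $W$ and $W'$. On average each cache then has at most $M-2(1-a)$ of entropy left. The polynomials that are invisible to all this information form a space of average dimension at least
\[
2(N-2)-3(M-2+2a).
\]
By our assumption, its three subspaces that vanish at $x_1$, $x_2$ and $x_3$ are independent. So on average the values at $x_k$ keep at least two thirds of this dimension. They are spread over $N-2$ files, which gives
\begin{equation}\label{ex}
2R\ge 2a+\frac43-\frac{2(M-2+2a)}{N-2}.
\end{equation}

A cache that mixes files has $a>1-M/N$. This raises the first two terms $h_1,h_2$ and lowers the third. For $N=4$ the two effects cancel, and (\ref{ex}) becomes $3M+6R\ge10$. This is the line through the corner points $(4/3,1)$ and $(8/3,1/3)$. For $N=3$ the loss is the larger effect. Using $a\le R$ we then get $3M+6R\ge8$, the bound of \cite{tiannote} that is met by the coded placement of \cite{vrj}. We now carry out the same comparison for any number of users and any degree.

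\section{A Library of Polynomials}
Fix a linear scheme. Let $V=\FF^{NF}$ be the space of libraries, and write $w_n$ for the $n$th file of $w\in V$. Let $\cN_k\subseteq V$ be the null space of $Z_k$, and let $T_{\mathbf d}$ be the linear map that gives $X_{\mathbf d}$. Correct decoding means that
\begin{equation}\label{dec}
w\in\cN_k,\ \ T_{\mathbf d}w=0\quad\Longrightarrow\quad w_{d_k}=0 .
\end{equation}
This is a condition on ranks, so it survives any extension of the field. In sections III and IV we therefore take $\FF$ to be infinite, and we fix distinct $x_0,x_1,\dots,x_K\in\FF$. All dimensions are divided by $F$. Thus a file has dimension $1$, and $\cN_k$ has codimension at most $M$.

We write $[K]=\{1,\dots,K\}$. For a vector space $E$, let $E[x]_v$ be the space of polynomials of degree less than $v$ with coefficients in $E$, so that $E[x]_0=0$. For a subspace $\cP\subseteq E[x]_v$, let $\cP(\xi)=\{g(\xi):g\in\cP\}$.

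\begin{lemma}\label{zeros}
Let $\cP\subseteq E[x]_v$ be a subspace, and let $S\subseteq[K]$ have $i$ elements. Then
\[
\sum_{k\in S}\dim\cP(x_k)\ge\dim\cP+
\begin{cases}
(i-v)\dim E,& i\le v,\\
(i-v)\dim\cP(x_0),& i\ge v.
\end{cases}
\]
\end{lemma}
\begin{proof}
If $i\le v$, the polynomials of $E[x]_v$ that vanish at the $i$ points form a space of dimension $(v-i)\dim E$. This gives the first case.

Let $i\ge v$, and let $\sigma$ be the dimension of the span of $\cP$ over the field $\FF(x)$. Then $\dim\cP(\xi)\le\sigma$ for every $\xi$, with equality for all but finitely many $\xi$. We prove the bound with $\sigma$ in place of $\dim\cP(x_0)$. Project $E$ onto a minimal set of coordinates on which this span is mapped injectively. The projection preserves $\dim\cP$ and $\sigma$, and does not increase any $\dim\cP(x_k)$. So we may assume that $\dim E=\sigma$.

Choose $\xi\notin\{x_1,\dots,x_K\}$ with $\cP(\xi)=E$, and put
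\[
\cA_j=\{g\in E[x]_j:\ g(x_k)\in\cP(x_k)\text{ for }k\in S\}.
\]
For $j\ge v$ we have $\cP\subseteq\cA_j$. Evaluation at $\xi$ then maps $\cA_j$ onto $E$, with kernel $(x-\xi)\cA_{j-1}$. Hence
\[
\dim\cA_i=\dim\cA_v+(i-v)\sigma\ge\dim\cP+(i-v)\sigma .
\]
By interpolation, $\dim\cA_i=\sum_{k\in S}\dim\cP(x_k)$.
\end{proof}

For a set $S$ of users and a set $A$ of files, define
\begin{multline*}
\cM_v(S,A)=\{f\in V[x]_v:\ f(x_k)\in\cN_k\text{ for }k\in S,\\ f_n=0\text{ for }n\in A\}.
\end{multline*}
A polynomial that vanishes at a point is divisible by the corresponding linear factor. Writing $\cM=\cM_v(S,A)$, we therefore have, for $k\in S$,
\begin{align}
\dim\cM(x_0)&=\dim\cM-\dim\cM_{v-1}(S,A),\label{ev0}\\
\dim\cM(x_k)&=\dim\cM-\dim\cM_{v-1}(S\setminus\{k\},A).\label{evk}
\end{align}

Let $m_v(i,l)$ be the average of $\dim\cM_v(S,A)$ over all $S$ and $A$ with $|S|=i$ and $|A|=l$. Put
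\[
y_v(i,l)=\frac{m_v(i,l)}{N-l},\qquad p_v(i)=m_v(i,i-1)-m_v(i,i),
\]
where $l<N$. Finally, let $\psi_v(i)$ be the average of
\[
\dim\{f_n(x_k):\ f\in\cM_v(S,A)\}
\]
over $|S|=i$, $|A|=i-1$, $k\in S$ and $n\notin A$. The next lemma uses only the placement.

\begin{lemma}\label{place}
Let $v\ge1$ and $i\in[K]$. Then $p_v(i)\ge y_v(i,i-1)$, and the following hold.
\begin{enumerate}
\item[(P1)] If $i\le v$, then $i\psi_v(i)\ge p_v(i)+i-v$.
\item[(P2)] If $i\ge v$, then
\[
i\psi_v(i)\ge p_v(i)+(i-v)\big(y_v(i,i-1)-y_{v-1}(i,i-1)\big).
\]
\item[(P3)] If $i\ge v$, then
\[
i\,y_{v-1}(i-1,l)\le(v-1)y_v(i,l)+(i-v)y_{v-1}(i,l).
\]
\item[(P4)] The difference $y_v(i,l)-y_{v-1}(i,l)$ is nonnegative and nonincreasing in $l$.
\item[(P5)] The ratio $(v-y_v(i,l))/i$ is nonincreasing in $i$. It is at most $M/N$ when $i=1$ and $l=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cM=\cM_v(S,A)$ with $|S|=i$ and $|A|=l$. For $n\notin A$, let $\cP_n=\{f_n:f\in\cM\}$. Then
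\[
\dim\cP_n=\dim\cM-\dim\cM_v(S,A\cup\{n\}),
\]
and for $l=i-1$ the average of this quantity is $p_v(i)$.

The dimension of a subspace is at most the sum of the dimensions of its projections on the $N-l$ files outside $A$. Applied to $\cM$, this gives $p_v(i)\ge y_v(i,i-1)$. Applied to $\cM(x_0)$, together with (\ref{ev0}), it shows that the average of $\dim\cP_n(x_0)$ is at least
\[
\delta(l)=y_v(i,l)-y_{v-1}(i,l)\ge0 .
\]

Now (P1) and (P2) follow by applying Lemma \ref{zeros} to $\cP_n$ and averaging. For (P3), apply Lemma \ref{zeros} to $\cM$ itself and use (\ref{ev0}) and (\ref{evk}). This gives
\begin{multline*}
i\big(m_v(i,l)-m_{v-1}(i-1,l)\big)\\ \ge m_v(i,l)+(i-v)\big(m_v(i,l)-m_{v-1}(i,l)\big),
\end{multline*}
which is (P3) after division by $N-l$.

For (P4), every vector of $\cM_v(S,A\cup\{n\})(x_0)$ lies in $\cM(x_0)$ and has its $n$th file equal to zero. So the dimension of this space is at most $\dim\cM(x_0)-\dim\cP_n(x_0)$. Averaging gives
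\[
(N-l-1)\,\delta(l+1)\le(N-l)\,\delta(l)-\delta(l).
\]

For (P5), note that $v(N-l)-\dim\cM_v(S,A)$ is the rank of the linear conditions imposed by the users in $S$. It is submodular in $S$ and vanishes at $S=\emptyset$. Its average is therefore concave in $i$, and the average divided by $i$ is nonincreasing. A single user imposes conditions of rank at most $M$.
\end{proof}

The delivery enters through the following lemma.

\begin{lemma}\label{deliver}
For $1\le u\le K-1$,
\[
uR\ge\sum_{i=1}^K\psi_u(i)+\frac{K-u}{u+1}\,y_{u-1}(K,K-1).
\]
\end{lemma}
\begin{proof}
Fix a demand $\mathbf d$, and let $E$ be the image of $T=T_{\mathbf d}$, so that $\dim E\le R$. By (\ref{dec}), there are linear maps $\pi_k$ on $E$ with $\pi_kTw=w_{d_k}$ for all $w\in\cN_k$. Define
\[
\cB_v(S)=\{g\in E[x]_v:\ \pi_kg(x_k)=0\text{ for }k\in S\},
\]
and let $b_v(i)$ be the average of $\dim\cB_v(S)$ over $\mathbf d$ and $|S|=i$.

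Let $k\in S$, let $A=\{d_j:j\in S\setminus\{k\}\}$, and let $f\in\cM_v(S,A)$. Then $Tf\in\cB_v(S\setminus\{k\})$ and $\pi_kTf(x_k)=f_{d_k}(x_k)$. The map $g\mapsto\pi_kg(x_k)$ on $\cB_v(S\setminus\{k\})$ has kernel $\cB_v(S)$. Averaging over $\mathbf d$, $S$ and $k$, we get
\begin{equation}\label{step}
b_v(i-1)-b_v(i)\ge\psi_v(i).
\end{equation}
Write $b_v=b_v(K)$. Since $b_u(0)\le uR$, summing (\ref{step}) gives
\begin{equation}\label{sum}
uR\ge\sum_{i=1}^K\psi_u(i)+b_u .
\end{equation}

It remains to bound $b_u$, and we may assume $u\ge2$ since $y_0=0$. Let $1\le v\le u-1$. On $\cB_{v+1}([K])$, evaluation at $x_k$ has kernel $(x-x_k)\cB_v([K]\setminus\{k\})$, and evaluation at $x_0$ has kernel $(x-x_0)\cB_v([K])$. Lemma \ref{zeros} gives
\[
K\big(b_{v+1}-b_v(K-1)\big)\ge b_{v+1}+(K-v-1)(b_{v+1}-b_v).
\]
Substituting $b_v(K-1)\ge b_v+\psi_v(K)$ from (\ref{step}), we obtain
\begin{equation}\label{layer}
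K\psi_v(K)\le v\,b_{v+1}-(v+1)\,b_v .
\end{equation}
Therefore, with $y_v$ standing for $y_v(K,K-1)$,
\begin{align*}
\frac{b_u}{u}&\overset{(a)}{\ge}\sum_{v=1}^{u-1}\frac{K\psi_v(K)}{v(v+1)}
\overset{(b)}{\ge}\sum_{v=1}^{u-1}\frac{(K-u)(y_v-y_{v-1})}{u(u+1)}\\
&=\frac{(K-u)\,y_{u-1}}{u(u+1)},
\end{align*}
where $(a)$ follows by dividing (\ref{layer}) by $v(v+1)$ and summing, and $(b)$ follows from (P2) and (P4). Substituting in (\ref{sum}) proves the lemma.
\end{proof}

\section{A New Lower Bound}
We now weigh what a cache gains by mixing files against what it loses. Put
\[
N_u=\frac{K(K+1)}{u+1}.
\]

\begin{theorem}\label{bound}
Let $N\ge K$, $1\le u\le K-1$ and $N\ge K(K-1)/(u+1)$. Every linear scheme for the $(N,K)$ cache network that serves all demands with distinct requests satisfies
\begin{equation}\label{main}
R\ge\frac{K-u}{u+1}+\min\{N,N_u\}\Big(\frac1K-\frac{M}{uN}\Big).
\end{equation}
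\end{theorem}
\begin{proof}
For $i\in[K]$, abbreviate $Y_i=y_u(i,i-1)$ and $Y_i'=y_{u-1}(i,i-1)$, and define
\[
\epsilon_i=\frac{u-Y_i}{i},\qquad \gamma_i=\frac{p_u(i)-Y_i}{i}\ge0 .
\]
For $i\le K-1$, also put $\Delta_i=\gamma_i/(N-i)$. The quantity $\gamma_i$ measures the mixing of files, and it is zero when each file is cached separately.

Since $p_u(i)=(N-i+1)Y_i-(N-i)y_u(i,i)$, we have
\begin{equation}\label{drop}
y_u(i,i)=Y_i-i\Delta_i,\qquad i\le K-1 .
\end{equation}
By (P5) and (\ref{drop}), $\epsilon_1\le M/N$ and $\epsilon_{i+1}\le\epsilon_i+\Delta_i$. Hence
\begin{equation}\label{eps}
\epsilon_i\le\frac MN+\sum_{j<i}\Delta_j,\qquad i\in[K].
\end{equation}

We bound the terms of Lemma \ref{deliver} one by one. For $i\le u$, (P1) gives
\begin{equation}\label{early}
\psi_u(i)\ge1-\epsilon_i+\gamma_i .
\end{equation}
For $i>u$, (P2) gives
\begin{equation}\label{late0}
\psi_u(i)\ge\frac{(i-u+1)Y_i-(i-u)Y_i'}{i}+\gamma_i .
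\end{equation}
To remove $Y_i'$ from this bound, observe that
\begin{align}
Y_{i-1}'&\overset{(a)}{\le}y_{u-1}(i-1,i-1)+(i-1)\Delta_{i-1}\nonumber\\
&\overset{(b)}{\le}\frac{(u-1)Y_i+(i-u)Y_i'}{i}+(i-1)\Delta_{i-1},\label{prev1}
\end{align}
where $(a)$ follows from (P4) and (\ref{drop}), and $(b)$ follows from (P3). Put
\[
\Phi_i=\frac{(i-u)Y_i'}{u+1},\qquad e_j=\frac{j\max\{j-u,0\}}{u+1}.
\]
Multiply (\ref{prev1}) by $(i-1-u)/(u+1)\ge0$ and combine it with (\ref{late0}). In the resulting bound on $\psi_u(i)+\Phi_i-\Phi_{i-1}$, the coefficient of $Y_i'$ is
\[
(i-u)\Big(-\frac1i+\frac1{u+1}-\frac{i-1-u}{(u+1)i}\Big)=0,
\]
and the coefficient of $Y_i$ is
\[
\frac{i-u+1}{i}-\frac{(i-1-u)(u-1)}{(u+1)i}=\frac{2}{u+1}.
\]
Since $Y_i=u-i\epsilon_i$, we obtain for $i>u$
\begin{equation}\label{late}
\psi_u(i)+\Phi_i-\Phi_{i-1}\ge\frac{2u-2i\epsilon_i}{u+1}+\gamma_i-e_{i-1}\Delta_{i-1}.
\end{equation}

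Let $c_i=1$ for $i\le u$ and $c_i=2i/(u+1)$ for $i>u$. Summing the arithmetic progression shows that
\begin{equation}\label{weights}
e_j+\sum_{i=j+1}^Kc_i=N_u-j,\qquad 0\le j\le K-1 .
\end{equation}
Let $D=\max\{N_u-N,0\}$. The hypothesis on $N$ says exactly that $D\le c_K$. Put
\[
C=u+\frac{2u(K-u)}{u+1}=\frac{u(K-u)}{u+1}+\frac{uN_u}{K}.
\]
We have
\begin{align*}
uR&\overset{(a)}{\ge}\sum_{i=1}^K\psi_u(i)+\Phi_K\\
&\overset{(b)}{\ge}C-\sum_{i=1}^Kc_i\epsilon_i+\sum_{j=1}^{K-1}(N-j-e_j)\Delta_j\\
&\overset{(c)}{\ge}C-\frac{Du}{K}-(N_u-D)\frac MN+(N-N_u+D)\sum_{j=1}^{K-1}\Delta_j\\
&\overset{(d)}{\ge}\frac{u(K-u)}{u+1}+(N_u-D)\Big(\frac uK-\frac MN\Big).
\end{align*}
Here $(a)$ is Lemma \ref{deliver}, and $(b)$ follows by summing (\ref{early}) and (\ref{late}), using $\Phi_u=0$ and $\gamma_K\ge0$. In $(c)$ we split $c_K\epsilon_K$ as $D\epsilon_K+(c_K-D)\epsilon_K$. The first part is at most $Du/K$ because $Y_K\ge0$. To the second part and to every other $c_i\epsilon_i$ we apply (\ref{eps}), and we collect terms by (\ref{weights}). Step $(d)$ follows from $N-N_u+D\ge0$ and $\Delta_j\ge0$.

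Since $N_u-D=\min\{N,N_u\}$, dividing by $u$ gives (\ref{main}).
\end{proof}

For $N=K$ and $u=K-1$, inequality (\ref{main}) reads $KM+K(K-1)R\ge K^2-1$. This is the bound that \cite{vrj} proved, for arbitrary schemes, in the $(K,K)$ network.

When $N\ge N_u$, inequality (\ref{main}) becomes
\begin{equation}\label{chord}
u(u+1)R+K(K+1)\frac MN\ge u(2K-u+1).
\end{equation}
This is the line through the corner points $u-1$ and $u$ of (\ref{corner}). For $u=K$, (\ref{chord}) is the cut set bound $M+NR\ge N$, which holds for every scheme.

Given $M$, take $u=\max\{1,\lceil KM/N\rceil\}$, so that $M$ lies on the $u$th segment of $\RMN$. Then $N(u+1)\ge KM+N$ and $N(u+1)\ge2N$. Hence $N\ge N_u$ whenever $M\ge K+1-N/K$ or $N\ge K(K+1)/2$.

At a corner point $M=Nu/K$, the second term of (\ref{main}) vanishes, so the weaker condition $N(u+1)\ge K(K-1)$ is enough. It holds whenever $M\ge K-2$. Since $\RMN$ is achieved by a linear scheme, we have proved the following.

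\begin{theorem}\label{exact}
Let $N\ge K$. The least rate of a linear scheme for the $(N,K)$ cache network is exactly $\RMN(M)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $M\ge K$, and more generally $M\ge K+1-N/K$;
\item[(ii)] $N\ge K(K+1)/2$, for every $M$;
\item[(iii)] $M=Nu/K$ for some $u\in[K]$, and $M\ge K-2$.
\end{enumerate}
This holds both for distinct requests and for the worst case over all demands.
\end{theorem}

For distinct requests, the condition $M\ge K$ in (i) cannot be replaced by $M\ge M_0$ for any $M_0<K-1$. Indeed, for $N=K$, memory sharing with the linear scheme of \cite{vrj} beats $\RMN$ on all of $K-2<M<K-1$. On that segment the condition $N\ge N_{K-1}=K+1$ is also exact, so a single additional file removes the gain for linear schemes.

\section{Arbitrary Placement}
In this section the delivery is linear, while each $Z_k$ is an arbitrary function on $V$. Lemma \ref{zeros} is no longer available. We avoid it by adding the bounds for all degrees below $u$, at the price of a larger library.

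The field is finite again. We may assume that it has at least $K$ elements. To see this, run $e$ copies of the scheme in parallel and identify $\FF^e$ with the extension of $\FF$ of degree $e$. The maps $T_{\mathbf d}$ remain linear, and $M$ and $R$ are unchanged. Fix distinct $x_1,\dots,x_K\in\FF$, and measure entropy in files.

Let $f$ be uniform on $V[x]_v$. Independently, draw $\lambda_k$ uniformly from $\FF\setminus\{0\}$ and $s_k$ uniformly from $V$, for each $k\in[K]$. Every entropy below is conditioned on all the pairs $(\lambda_k,s_k)$. Give user $k$ the cache
\[
C_k=Z_k\big(\lambda_kf(x_k)+s_k\big).
\]
The random scaling and shift restore the invariance that linear caches have automatically.

In this section, $m_v(i,l)$ denotes the average of $H(f|C_S,f_A)$ over $|S|=i$ and $|A|=l$. Here $C_S=(C_k)_{k\in S}$ and $f_A=(f_n)_{n\in A}$. Put
\[
q_v(i)=\frac{m_v(i,i-1)}{N-i+1},
\]
so that $q_0(i)=0$. As in section II, let $a$ be the average of $H(W_n|Z_k)$.

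\begin{lemma}\label{nonlin}
For $1\le v\le K$,
\[
vR\ge va+\sum_{i=v+1}^K\big(q_v(i)-q_{v-1}(i-1)\big).
\]
\end{lemma}
\begin{proof}
Fix a demand and an order of the users, and relabel the users in this order. Let $T=T_{\mathbf d}$ and $P_i=f_{d_i}(x_i)$. The polynomial $Tf$ has entropy at most $vR$. By linearity it determines the broadcast for the library $\lambda_if(x_i)+s_i$. Together with $C_i$, it therefore determines $P_i$. By the chain rule,
\begin{align}
vR&\ge\sum_{i=1}^KI(Tf;C_i,P_i|C_{[i-1]},P_{[i-1]})\nonumber\\
&\ge\sum_{i=1}^KH(P_i|C_{[i]},P_{[i-1]}).\label{chain}
\end{align}
We average over demands and orders. The values $f(x_1),\dots,f(x_v)$ are independent and uniform, so each of the first $v$ terms has average $a$.

Let $i>v$. Put $S=[i]$ and $A=\{d_1,\dots,d_{i-1}\}$. The $i$th term of (\ref{chain}) is at least $H(f_{d_i}(x_i)|C_S,f_A)$. Given $A$, the index $d_i$ is uniform outside $A$, and
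\begin{multline}\label{pool}
\sum_{n\notin A}H(f_n(x_i)|C_S,f_A)\ge H(f(x_i)|C_S,f_A)\\
=H(f|C_S,f_A)-H(f|f(x_i),C_S,f_A).
\end{multline}
Write $f=f(x_i)+(x-x_i)g$. Then $g$ is uniform on $V[x]_{v-1}$ and independent of $f(x_i)$. Given $f(x_i)=w$, the cache $C_i$ is known, $f_A$ is equivalent to $g_A$, and for $k<i$
\[
C_k=Z_k\big(\lambda_k(x_k-x_i)\,g(x_k)+\lambda_kw+s_k\big).
\]
For each $w$, the pairs $(\lambda_k(x_k-x_i),\,\lambda_kw+s_k)$ have the same joint distribution as the pairs $(\lambda_k,s_k)$. So the last entropy in (\ref{pool}) has average $m_{v-1}(i-1,i-1)$. The $i$th term of (\ref{chain}) therefore has average at least
\[
q_v(i)-\frac{m_{v-1}(i-1,i-1)}{N-i+1}.
\]

Finally, $m_{v-1}(j,l)-m_{v-1}(j,l+1)$ is the average conditional entropy of one of the $N-l$ unrevealed files. By subadditivity it is at least $m_{v-1}(j,l)/(N-l)$. Hence $m_{v-1}(j,l)/(N-l)$ is nonincreasing in $l$, and the fraction above is at most $q_{v-1}(i-1)$.
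\end{proof}

\begin{theorem}\label{bound2}
Let $N\ge K$ and $u\in[K]$, and suppose that
\begin{equation}\label{cond}
\sum_{i=u+1}^K\frac{i(i-1)}{N-i+1}\le\frac{u(u+1)}2 .
\end{equation}
Then (\ref{chord}) holds for every scheme with linear delivery and arbitrary placement that serves all demands with distinct requests.
\end{theorem}
\begin{proof}
Add the inequalities of Lemma \ref{nonlin} for $v=1,\dots,u$. Each negative term either is zero or cancels a positive term of the preceding degree. Dropping the nonnegative terms $q_v(K)$ with $v<u$, we get
\begin{equation}\label{tele}
\binom{u+1}2R\ge\binom{u+1}2a+\sum_{i=u+1}^Kq_u(i).
\end{equation}

Let $z(l)$ be the average of $H(Z_k|W_A)$ over $k$ and $|A|=l$. The files are independent, so $I(Z_k;W_A)\ge\sum_{n\in A}I(Z_k;W_n)$. Thus $z(l)\le M-l(1-a)$. Taking $l=N$ shows that $\eta=a-1+M/N$ is nonnegative. For $l<N$ we can rewrite the bound as
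\begin{equation}\label{zl}
\frac{z(l)}{N-l}\le\frac MN+\frac{l\eta}{N-l}.
\end{equation}
Therefore
\begin{align*}
q_u(i)&\overset{(a)}{\ge}u-\frac{i\,z(i-1)}{N-i+1}
\overset{(b)}{\ge}u-\frac{iM}{N}-\frac{i(i-1)\,\eta}{N-i+1},
\end{align*}
where $(a)$ follows from $H(f|C_S,f_A)\ge H(f|f_A)-\sum_{k\in S}H(C_k|f_A)$ and $H(C_k|f_A)=H(Z_k|W_A)$, and $(b)$ follows from (\ref{zl}).

Substitute this and $a=1-M/N+\eta$ in (\ref{tele}). By (\ref{cond}), the total coefficient of $\eta$ is nonnegative. Hence
\[
\binom{u+1}2R\ge\binom{u+1}2+u(K-u)-\binom{K+1}2\frac MN,
\]
which is (\ref{chord}).
\end{proof}

Since $\sum_{i\le K}i(i-1)=(K^3-K)/3$, condition (\ref{cond}) holds whenever
\[
3u(u+1)(N-K+1)\ge2K^3 .
\]
If $N\ge K+K^3/3$, this is true for every $u\in[K]$. If $N\ge3K$ and $M\ge\sqrt{NK}$, take $u=\lceil KM/N\rceil$. Then $u^2\ge K^3/N$ and $N-K+1\ge2N/3$, so it is true for this $u$. We summarise as follows.

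\begin{theorem}\label{exact2}
Among schemes with linear delivery and arbitrary placement, the least rate for the $(N,K)$ cache network is exactly $\RMN(M)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $N\ge K+K^3/3$, for every $M$;
\item[(ii)] $N\ge3K$ and $M\ge\sqrt{NK}$.
\end{enumerate}
This holds both for distinct requests and for the worst case over all demands.
\end{theorem}

\section{Conclusions}
For $N\ge K$, we have shown that linear coded placement with linear delivery gives no gain once $M\ge K$. For distinct requests, the scheme of \cite{vrj} shows that this threshold is correct to within one file. Under the conditions of Theorem \ref{exact2}, nonlinear placement gives no gain either, as long as the delivery is linear.

Three questions remain open. The first is the linear tradeoff for $M<K+1-N/K$ when $N<K(K+1)/2$, which includes most of the $(K,K)$ network. The second is whether the condition $M\ge K$ suffices for arbitrary placement. The third is whether nonlinear delivery can do better. Both of our proofs need the broadcasts for $u$ libraries to determine the broadcast for any linear combination of them, so they do not address that case.

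\end{document}
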